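# The Approximation Threshold 1 + ln 2 in Multi-Depot Capacitated Arc Routing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how far the approximation ratios of Yu, Liao, and Yang for the Multi-depot Capacitated Arc Routing Problem (MCARP) can be lowered when the number of depots is part of the input. First, we prove that every constant ratio below $1+\ln 2\approx 1.693$ is NP-hard to achieve. This holds for unit costs, unit demands, and a sufficiently large constant capacity, even if every vertex is a depot and the algorithm may exceed the capacity by any constant factor. The bound also applies to unit-demand multi-depot vehicle routing. The best earlier bound known to us is $3/2$, and it requires unequal demands. Second, for instances in which every required edge touches a depot, we give a matching randomized $(1+\ln 2+\epsilon)$-approximation algorithm for arbitrary costs, demands, and capacity. On this class the set covering relaxation has integrality gap exactly $1+\ln 2$. Lastly, for arbitrary depots and fixed capacity $Q$, we attain the ratio $1+\ln 2+\epsilon$ if loads up to $3Q^2/\epsilon$ are allowed.

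**Key words:** inapproximability; multi-depot; arc routing problem; vehicle routing problem; integrality gap

## 1 Introduction

An instance of the Multi-depot Capacitated Arc Routing Problem (MCARP) consists of an undirected graph with costs and demands on its edges, a set of depots, and a capacity $Q$. The edges with positive demand must be served by vehicles, each of which carries at most $Q$ and returns to the depot it left. The total distance is to be minimized. Placing the demands on the vertices gives the Multi-depot Capacitated Vehicle Routing Problem (MCVRP).

Yu, Liao, and Yang [1] gave the first constant-factor algorithms for the MCARP. With a $3/2$-approximation for the rural postman problem as a subroutine, their ratios are $5-3/Q$ in general and $4-3/(2Q)$ for equal demands. They first solve the nonfixed destination version, in which a vehicle may finish at any depot, and then pay to bring each vehicle home. We ask how much of the loss in this second step is unavoidable. The question is sharpest when every vertex is a depot. The nonfixed destination version is then trivial, and walking along each required edge and back is a 2-approximation for the MCARP.

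Upper bounds for the MCVRP begin with Li and Simchi-Levi [2]. Harks et al. [3] obtained the ratio 4, and Zhao and Xiao [4] went slightly below it. Friggstad and Mömke [5] reached 3.9365 for unit demands. More recently, Zhao and Xiao [6] obtained $10/3$ for splittable and 3.792 for unsplittable demands.

Much less is known about lower bounds. With unequal demands, number partitioning rules out ratios below $3/2$ unless P = NP [7], even for one depot on a half-line [8]. This is the bound quoted in Ref. [1], and we know of no larger one for the MCARP or the MCVRP. That argument fails for equal demands and for constant capacity. For unit demands, APX-hardness is known [9], as are constants close to 1.01 inherited from the traveling salesman problem (e.g., see Ref. [10]).

We obtain the following results, with the number of depots being part of the input.

First, we show that the MCARP and the MCVRP are NP-hard to approximate within $1+\ln 2-\epsilon$, even with unit costs, unit demands, and a capacity depending only on $\epsilon$ (Theorem 1). The bound survives any constant-factor violation of the capacity. Every vertex of our MCARP instances is a depot, so the hardness comes entirely from the fixed destinations. The construction also gives an unconditional integrality gap (Theorem 2).

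Second, we show that $1+\ln 2$ is the exact threshold when every required edge touches a depot (Theorem 3). The matching algorithm respects the capacity and handles arbitrary costs and demands. It is randomized for general $Q$ and deterministic for fixed $Q$.

Third, for arbitrary depots and fixed $Q$, we reach the ratio $1+\ln 2+\epsilon$ with loads at most $3Q^2/\epsilon$ (Theorem 4). For arbitrary depots and no capacity violation, the exact threshold remains open.

Several of our tools come from earlier work. The reduction starts from Feige's construction for maximum coverage [11], and trades chosen sets against uncovered elements as Guha and Khuller [12] did for facility location. Guruswami and Lee [13] used large girth to exclude unintended cycles in packing problems. Cohen-Addad et al. [14] proved maximum coverage hard at large girth under randomized reductions. We raise the girth deterministically by a product with a fixed template, in the spirit of Kun [15]. Our algorithms use the relative greedy analysis of Zelikovsky [16], exact matching [17], the tree splitting of Ref. [3], and the idea from Ref. [5] of attaching unserved clients by a forest.

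Section 2 fixes the notation. Section 3 treats an auxiliary covering problem, and Section 4 derives the lower bounds from it. Sections 5 and 6 contain the two matching upper bounds.

## 2 Preliminary

**Definition 1** An instance of the MCARP has a connected multigraph $G=(V,E)$, rational costs $c(e)\ge 0$, an integer capacity $Q$, integer demands $0\le d(e)\le Q$, and a nonempty depot set $D\subseteq V$. The edges of $R=\{e: d(e)>0\}$ are *required*. A *route* is a closed walk starting at a depot, together with a set of required edges on it that it *serves*. Its *load* is the demand of this set. We seek any number of routes of load at most $Q$ that serve all of $R$ at minimum total cost.

**Definition 2** In the MCVRP, the demands are on the vertices, and a route may serve vertices that it visits. Moving each demand to a pendant edge of cost zero makes this a special case of the MCARP.

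**Definition 3** An MCARP instance is *depot-adjacent* if every required edge has an end vertex in $D$.

We write $Z^*$ for the optimal value, and $Z^*(Q')$ for the optimal value when loads up to $Q'\ge Q$ are allowed. The *set covering relaxation* has a variable $x_W\ge0$ for each route $W$ of load at most $Q$. Its value is

$$Z_{LP}=\min\Big\{\sum_W c(W)x_W \;:\; \sum_{W\text{ serves }e}x_W\ge 1\text{ for all }e\in R\Big\}\le Z^*.$$

A multiset of edges is *even* if every vertex has even degree in it. We write $[N]=\{1,\dots,N\}$.

**Definition 4** An *$(s,\Delta)$-system* $(U,\mathcal S)$ is an indexed family $\mathcal S$ of $s$-element subsets of $U$ in which every element lies in at most $\Delta$ sets. Its *incidence graph* joins each set to its elements. The *value* of a subfamily $\mathcal A\subseteq\mathcal S$ is

$$\frac{s|\mathcal A|+2\,|U\setminus\bigcup\mathcal A|}{|U|}.$$

The minimum value is denoted by $\Phi(U,\mathcal S)$.

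We use two elementary inequalities. For all real $\gamma$ and all $m_i\in[0,1]$,

$$\gamma+2e^{-\gamma}\ge 1+\ln 2,\qquad \prod_i(1-m_i)\ge e^{-\sum_i m_i}-\frac12\sum_i m_i^2. \tag{1}$$

The second follows by replacing one factor at a time, since $0\le e^{-m}-(1-m)\le m^2/2$.

## 3 Covering Problem on Set Systems of Large Girth

In this section, we show that $\Phi$ is hard to approximate, and that short cycles can be removed from the incidence graph with little change in $\Phi$.

A *label cover* instance is a simple bipartite graph with sides $A$ and $B$, alphabets $\Sigma_A$ and $\Sigma_B$, and a map $\pi_{ab}:\Sigma_A\to\Sigma_B$ for each edge $ab$. A labeling of the vertices satisfies $ab$ if $\pi_{ab}$ sends the label of $a$ to the label of $b$.

We use the following consequence of the PCP theorem and parallel repetition [11, 18]. For every $\delta>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a $\delta$ fraction can. Moreover, all vertices of $A$ have the same degree $\ell_A$, all vertices of $B$ have the same degree $\ell_B$, and the degrees and alphabet sizes depend only on $\delta$.

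The next reduction is a form of Feige's (see also Ref. [19]). We include the analysis because we need it for subfamilies of every size.

**Lemma 1** For every $\eta>0$ there are $s$ and $\Delta$ such that it is NP-hard to distinguish $(s,\Delta)$-systems with $\Phi\le1$ from those with $\Phi\ge 1+\ln 2-\eta$.

**Proof** Take a label cover instance with $\delta=\eta^2/8$, and let $\Gamma(\cdot)$ denote neighborhoods. Let $U$ consist of all pairs $(b,z)$ with $b\in B$ and $z:\Sigma_B\to\Gamma(b)$. For $a\in A$ and $\sigma\in\Sigma_A$, define

$$S_{a,\sigma}=\{(b,z): b\in\Gamma(a),\ z(\pi_{ab}(\sigma))=a\}.$$

Each set has $s=\ell_A\ell_B^{|\Sigma_B|-1}$ elements, and $|U|=s|A|$. Each element lies in at most $\Delta=\ell_B|\Sigma_A|$ sets.

Suppose that labels $\sigma_a,\tau_b$ satisfy all edges. Then $(b,z)\in S_{a,\sigma_a}$ for $a=z(\tau_b)$. So $|A|$ sets cover $U$, and $\Phi\le1$.

Now suppose that at most a $\delta$ fraction of the edges can be satisfied. Fix a subfamily $\mathcal A$ and put $L_a=\{\sigma:S_{a,\sigma}\in\mathcal A\}$. For $b\in B$, define the following quantities:

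- $\gamma_b$ is the average of $|L_a|$ over $a\in\Gamma(b)$;
- $m_{b,\tau}$ is the fraction of $a\in\Gamma(b)$ with $\tau\in\pi_{ab}(L_a)$;
- $\mu_b=\max_\tau m_{b,\tau}$.

Then $\sum_\tau m_{b,\tau}\le\gamma_b$. The element $(b,z)$ is uncovered exactly when, for every $\tau$, the vertex $z(\tau)$ is not among those counted by $m_{b,\tau}$. By biregularity, the value of $\mathcal A$ is therefore

$$\mathbf E_b\Big[\gamma_b+2\prod_\tau(1-m_{b,\tau})\Big],$$

where $b$ is uniform in $B$. If $\gamma_b\ge2$, the bracket exceeds $1+\ln2$. If $\gamma_b<2$, then $\sum_\tau m_{b,\tau}^2\le2\mu_b$, and Formula (1) shows that the bracket is at least $1+\ln2-2\mu_b$.

To bound $\mu_b$, give each $b$ a label attaining it. Give each $a$ a uniformly random label from $L_a$, or any label if $L_a$ is empty. Suppose that $\gamma_b<2$ and $\mu_b>0$, and let $T_b$ be the set of the $\mu_b\ell_B$ neighbors counted by $\mu_b$. By the Cauchy–Schwarz inequality, the expected fraction of satisfied edges at $b$ is at least

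$$\frac1{\ell_B}\sum_{a\in T_b}\frac1{|L_a|}\ge\frac{|T_b|^2}{\ell_B\sum_{a\in T_b}|L_a|}\ge\frac{\mu_b^2}{\gamma_b}\ge\frac{\mu_b^2}{2}.$$

Hence $\mathbf E_b[\mu_b^2\mathbf 1_{\gamma_b<2}]\le2\delta$, and so $\mathbf E_b[\mu_b\mathbf 1_{\gamma_b<2}]\le\sqrt{2\delta}=\eta/2$. The value of $\mathcal A$ is thus at least $1+\ln2-\eta$. ■

In the next lemma, the new set size and degree do not depend on the girth parameter $g$. This will let us fix the vehicle capacity before choosing $g$.

**Lemma 2** Fix $s$, $\Delta$, and $\eta>0$. For every sufficiently large integer $t$ and every fixed $g$, a deterministic polynomial time algorithm transforms any $(s,\Delta)$-system $(U,\mathcal S)$ into an $(st,\Delta)$-system $(U',\mathcal S')$ with the following properties:

(a) Its incidence graph has no cycle of length at most $2g$.

(b) $|\Phi(U',\mathcal S')-\Phi(U,\mathcal S)|\le\eta$.

(c) If every element of $U$ lies in exactly $\Delta$ sets, then so do all but an $\eta$ fraction of the elements of $U'$.

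**Proof** Put $C=s\Delta$ and $\xi=\eta/(2C)$, and let $t\ge C/\xi^2$.

*The template.* Let $N$ be a large integer. For $i,j\in[C]$, choose independently a uniformly random map $\varphi_{ij}:[tN]\to[N]$ that takes every value exactly $t$ times. We claim that, with probability tending to 1 as $N\to\infty$, all $j\in[C]$ and all $X_1,\dots,X_C\subseteq[N]$ satisfy

$$|\{y:\varphi_{ij}(y)\notin X_i\text{ for all }i\}|\ge tN\Big(\prod_{i}\Big(1-\frac{|X_i|}N\Big)-\frac\eta2\Big). \tag{2}$$

To see this, put $Y_0=[tN]$ and $Y_i=Y_{i-1}\cap\varphi_{ij}^{-1}([N]\setminus X_i)$. The preimage here is a uniformly random subset of its size, independent of $Y_{i-1}$. Hoeffding's inequality for sampling without replacement [20] gives

$$|Y_i|\ge(1-|X_i|/N)|Y_{i-1}|-\xi tN,$$

except with probability at most $e^{-2\xi^2tN}$. These $C$ inequalities imply Formula (2). The total failure probability is at most $C^2\,2^{CN}e^{-2CN}$, which proves the claim.

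Let $T$ be the bipartite graph with sides $[C]\times[N]$ and $[C]\times[tN]$, in which $(i,x)$ is adjacent to $(j,y)$ if $\varphi_{ij}(y)=x$. Given the presence of fewer than $2g$ other edges, any particular edge is present with probability at most $t/(tN-2g)$, which is at most $2/N$ for large $N$. For $l\le g$, the expected number of cycles of length $2l$ is thus at most

$$(CN)^l(CtN)^l(2/N)^{2l}=(4C^2t)^l.$$

Let $X_0$ be the set of all $x\in[N]$ such that some vertex $(i,x)$ of the first side lies on a cycle of length at most $2g$. Its expected size is bounded independently of $N$. So we can fix $N$ and maps $\varphi_{ij}$ for which Formula (2) holds and $|X_0|\le\xi N$. These data do not depend on the input system and are built into the algorithm.

*The transformation.* Greedily color the sets with colors in $[C]$ so that intersecting sets get different colors. Likewise, color the elements with colors in $[C]$ so that elements of a common set get different colors. Denote both colorings by $\chi$. Let $U'=U\times[tN]$, and let $\mathcal S'$ consist of the sets

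$$S^x=\{(u,y):u\in S,\ \varphi_{\chi(S)\chi(u)}(y)=x\},\qquad S\in\mathcal S,\ x\in[N]\setminus X_0.$$

This is an $(st,\Delta)$-system.

The map $S^x\mapsto(\chi(S),x)$, $(u,y)\mapsto(\chi(u),y)$ is a homomorphism from the new incidence graph to $T$. By the choice of the colorings, it is injective on every neighborhood. A cycle of length at most $2g$ would therefore map to a closed walk that never immediately reverses an edge. Such a walk contains a cycle of length at most $2g$, which is impossible since we excluded $X_0$. This proves (a).

If $u\in S$, then all but a $\xi$ fraction of the pairs $(u,y)$ lie in a copy of $S$. Since $\Delta\xi\le\eta$, this proves (c). Taking all copies of an optimal subfamily also gives $\Phi(U',\mathcal S')\le\Phi(U,\mathcal S)+2\xi\le\Phi(U,\mathcal S)+\eta$.

Conversely, let $\mathcal A'\subseteq\mathcal S'$, and put $p_S=|\{x:S^x\in\mathcal A'\}|/N$. For each $u\in U$, apply Formula (2) with $j=\chi(u)$, with $X_{\chi(S)}=\{x:S^x\in\mathcal A'\}$ for $S\ni u$, and with the other $X_i$ empty. It follows that the value of $\mathcal A'$ is at least

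$$\frac1{|U|}\Big(s\sum_Sp_S+2\sum_{u}\prod_{S\ni u}(1-p_S)\Big)-\eta.$$

The first term is the expected value of a subfamily of $\mathcal S$ that contains each $S$ independently with probability $p_S$. So it is at least $\Phi(U,\mathcal S)$, which proves (b). ■

## 4 Fixed Destination MCARP and MCVRP

We now turn a $(K,\Delta)$-system $(U,\mathcal S)$, with $K\ge3$ and $n=|U|$, into a graph $G$ with unit edge costs. Let $M\ge2$ be an integer.

**Step 1:** For each $u\in U$, create a separate path $P_u$ with $M$ edges. Its end vertices $a_u$ and $b_u$ are called *terminals*.

**Step 2:** For each $S\in\mathcal S$, order its elements cyclically as $u_1,\dots,u_K$, and add the $K$ edges $\{b_{u_i},a_{u_{i+1}}\}$. These are the *links* of $S$. Together with the paths $P_{u_i}$, they form a cycle $C_S$ of length $K(M+1)$.

**Step 3:** Join the connected components in a chain by adding bridges between terminals.

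The graph has maximum degree at most $\Delta+3$, and it has at most $(\Delta+1)n$ links and bridges. Put $Q=K(M+1)$. We define two instances on $G$:

- In the *arc instance*, every edge has demand 1 and every vertex is a depot.
- In the *vertex instance*, every vertex has demand 1 and the terminals are the depots.

The next lemma shows that a short closed walk can avoid doubling its edges only by paying for almost the whole length of some cycles $C_S$.

**Lemma 3** Suppose that the incidence graph has no cycle of length at most $2g$. For every closed walk $W$ in $G$ of length at most $g$, there is a subfamily $\mathcal A_W\subseteq\mathcal S$ such that:

(a) $W$ traverses at least $(K-2)M|\mathcal A_W|$ edges of the paths $P_u$ with $u\in\bigcup\mathcal A_W$.

(b) $W$ traverses each edge of every other path $P_u$ an even number of times.

**Proof** Let $O$ be the set of edges that $W$ traverses an odd number of times. It meets every cut in an even number of edges, so it contains no bridge. Let $\mathcal S_W$ consist of the sets having a link on $W$. Since $|\mathcal S_W|\le g$, the incidence graph of $(U,\mathcal S_W)$ is a forest.

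Fix $S\in\mathcal S_W$ and $u\in S$, and delete the edge $Su$ from this forest. Let $X$ be the union of the vertex sets of the paths $P_v$, over all elements $v$ in the component of $u$. This component contains no other element of $S$. Of every other set in $\mathcal S_W$, it contains all elements or none. Hence the only edges leaving $X$ that can belong to $O$ are the two links of $S$ at $P_u$. So $O$ contains both of them or neither.

Going around $C_S$, we conclude that $O$ contains all links of $S$ or none. Let $\mathcal A_W$ consist of the sets whose links all lie in $O$.

By parity at the inner vertices, $O$ contains all edges of $P_u$ or none. By parity at $a_u$, it contains them exactly when $u$ lies in an odd number of sets of $\mathcal A_W$. This proves (b).

Put $q=|\mathcal A_W|$. Let $n_1$ be the number of elements in exactly one set of $\mathcal A_W$, and $n_2$ the number in at least two. The incidence graph on these sets and elements is a forest with $Kq$ edges. Thus

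$$n_1+2n_2\le Kq\le q+n_1+n_2.$$

It follows that $n_1=2(n_1+n_2)-(n_1+2n_2)\ge(K-2)q$. The paths of these $n_1$ elements lie in $O$, which proves (a). ■

**Lemma 4** Let $Q'\ge Q$, and suppose that the incidence graph has no cycle of length at most $4Q'$. With $\Phi=\Phi(U,\mathcal S)$, both instances satisfy

$$Z^*\le(M+1)\Phi n+2(\Delta+1)n,\qquad Z^*(Q')\ge\Big(1-\frac2K\Big)(M-1)\Phi n.$$

**Proof** For the first bound, take an optimal subfamily. Use the cycle $C_S$ for each of its sets, and walk out and back along $P_u$ for each uncovered $u$. In the arc instance, also serve each link and bridge by a route of length 2. All loads are at most $Q$, and the cost is at most the stated amount.

For the second bound, take any solution with loads at most $Q'$. For each route $W$ of length at most $g=2Q'$, obtain $\mathcal A_W$ from Lemma 3. For each longer route, put $\mathcal A_W=\varnothing$. Let $\mathcal A$ be the union of these subfamilies, and let $U_0=U\setminus\bigcup\mathcal A$.

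The *items* of $P_u$ are its edges in the arc instance and its inner vertices in the vertex instance. Let $s_W$ be the number of items that $W$ serves on the paths $P_u$ with $u\in U_0$. We claim that

$$c(W)\ge(K-2)M|\mathcal A_W|+2s_W. \tag{3}$$

For a route longer than $g$, this holds because $s_W\le Q'$.

Any other route traverses at least $s_W$ distinct edges of the paths $P_u$ with $u\in U_0$. In the arc instance, these are the served edges. In the vertex instance, the route starts at a terminal, and we take the edges by which it first enters the served items. By Lemma 3(b), each of these edges is traversed at least twice. None of them is counted in Lemma 3(a). This proves Formula (3).

Every path has at least $M-1$ items. Summing Formula (3) over all routes gives a cost of at least

$$(K-2)M|\mathcal A|+2(M-1)|U_0|\ge\Big(1-\frac2K\Big)(M-1)\big(K|\mathcal A|+2|U_0|\big).$$

The last factor is at least $\Phi n$. ■

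We can now prove the main result.

**Theorem 1** For every $\epsilon>0$ there is a capacity $Q$ such that, for every fixed integer $Q'\ge Q$, it is NP-hard to find a solution with loads at most $Q'$ and cost at most $(1+\ln2-\epsilon)Z^*$. This holds on graphs of bounded degree with unit edge costs, for each of the following problems:

(a) the MCARP in which every edge has demand 1 and every vertex is a depot;

(b) the MCVRP in which every vertex has demand 1 and the depot set is part of the input.

**Proof** We choose the constants in the following order. Take a small $\eta>0$, and obtain $s$ and $\Delta$ from Lemma 1. Take $t$ large enough for Lemma 2, with $K=st\ge3/\eta$. Take $M\ge(\Delta+2)/\eta$, and put $Q=K(M+1)$. Finally, given $Q'$, put $g=2Q'$.

Apply Lemma 2 to a system from Lemma 1, and construct $G$ from the result. By Lemma 4, it is NP-hard to distinguish between

$$Z^*\le(1+O(\eta))Mn\qquad\text{and}\qquad Z^*(Q')\ge(1+\ln2-O(\eta))Mn,$$

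where the implied constants are absolute. If $\eta$ is small enough in terms of $\epsilon$, the cost of a solution as in the statement tells these cases apart. ■

**Remark 1** In the arc instance, the nonfixed destination optimum is $|E|$, attained by giving each edge its own vehicle. So even an exact solution of the first stage of the method in Ref. [1] does not help to get below $1+\ln2$.

The same construction gives a lower bound that needs no complexity assumption.

**Theorem 2** For every $\epsilon>0$, each of the two classes in Theorem 1 contains, for a suitable capacity, an instance with $Z^*\ge(1+\ln2-\epsilon)Z_{LP}$.

**Proof** Let the elements be the $\Delta$-subsets of $[h]$. For each $i\in[h]$, form the set of all elements containing $i$. Every element lies in exactly $\Delta$ sets.

Sampling $\Delta$ points of $[h]$ with and without replacement differ by at most $\Delta^2/h$ in total variation. So a subfamily of $ph$ sets has value at least $\Delta p+2(1-p)^\Delta-2\Delta^2/h$. If $\Delta p\le2$, Formula (1) gives $(1-p)^\Delta\ge e^{-\Delta p}-2/\Delta$. If $\Delta p>2$, the value exceeds 2. Hence

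$$\Phi\ge1+\ln2-\frac4\Delta-\frac{2\Delta^2}h,$$

which is at least $1+\ln2-\eta$ for suitable $\Delta$ and $h$.

Starting from this system, construct $G$ as in the proof of Theorem 1 with $Q'=Q$. Then $Z^*\ge(1+\ln2-O(\eta))Mn$.

For a fractional solution, give weight $1/\Delta$ to each cycle $C_S$. This costs at most $(M+1)n$. By Lemma 2(c), it fully serves all but at most $\eta n$ of the paths. Serve the remaining paths, and in the arc instance the links and bridges, by going out and back. This gives $Z_{LP}\le(1+O(\eta))Mn$, and it remains to take $\eta$ small. ■

## 5 Depot-Adjacent MCARP

In this section, we match the lower bounds on all depot-adjacent instances, which include those of Theorem 1(a).

We begin with a greedy procedure that is also used in Section 6. Call $A\subseteq R$ *admissible* if $d(A)\le Q$. The procedure takes weights $w(e)\ge0$ on $R$, an accuracy $\beta\ge1$, and a cost $f(A)\ge0$ for each admissible set. We require that

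$$f(A)\le c(W)\quad\text{whenever a route }W\text{ serves all edges of }A. \tag{4}$$

**Algorithm 1** *Greedy*$(w,f,\beta)$

**Step 1:** Set $R'=R$.

**Step 2:** If $w(R')=0$, go to Step 4. Otherwise, among the admissible sets $A\subseteq R'$ with $w(A)>0$, find one whose ratio $f(A)/w(A)$ is within a factor $\beta$ of the minimum.

**Step 3:** If $f(A)\le2w(A)$, select $A$, remove it from $R'$, and return to Step 2.

**Step 4:** Output the selected sets $A_1,\dots,A_q$ and the remainder $R_0=R'$.

**Lemma 5** If $Z\ge\max\{w(R),Z_{LP}\}$, then $\sum_if(A_i)+2w(R_0)\le\beta(1+\ln2)Z$.

**Proof** Let $\rho$ be the minimum ratio in Step 2. Let $x$ be an optimal fractional solution, and let $A_W$ be the set served by $W$. By Formula (4),

$$\rho\,w(R')\le\sum_Wx_W\,\rho\,w(A_W\cap R')\le\sum_Wx_Wc(W)\le Z.$$

So a set selected when $w(R')=y$ costs at most $\min\{2,\beta Z/y\}$ per unit of weight.

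If $w(R_0)>0$, the last test in Step 3 failed, and hence $2<\beta Z/w(R_0)$. The same bound therefore holds for $R_0$, which is charged 2 per unit of weight. Since the bound is nonincreasing in $y$, the total is at most

$$\beta\int_0^{Z}\min\{2,Z/y\}\,\mathrm dy=\beta(1+\ln2)Z.\qquad■$$

For a depot-adjacent instance, we take $w=c$ and

$$f(A)=c(A)+\min\{c(J):J\subseteq E,\ A+J\text{ is even}\}, \tag{5}$$

where $+$ denotes the union of multisets. This value is computable in polynomial time by a minimum $T$-join [21]. Formula (4) holds, since we obtain a valid $J$ by removing one copy of $A$ from $W$ and reducing the multiplicities modulo 2.

The difficulty is to implement Step 2 when $Q$ is large. A set $A+J$ need not be connected, because each component containing an edge of $A$ has its own depot. This allows us to use matchings.

**Lemma 6** Fix $0<\eta<1/2$. For $w=c$ and $f$ as in Formula (5), Step 2 can be performed with $\beta=1/(1-2\eta)$ in randomized polynomial time, with exponentially small failure probability.

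**Proof** We first solve an auxiliary problem. Given a multigraph with polynomially bounded nonnegative integer edge weights and a target, find an even subgraph whose weight equals the target, if one exists.

Replace each edge of weight $\omega$ by a separate path with $2\omega+3$ edges, and color $\omega$ of its even-numbered edges red. For each original vertex, join the path ends belonging to it into a clique. On each path, a perfect matching uses either all odd-numbered edges or all even-numbered edges. In the latter case, both ends are matched within their cliques, and we regard the original edge as chosen. The edge sets that can be chosen in this way are exactly the even subgraphs, and the number of red matching edges equals the weight.

A perfect matching with a prescribed number of red edges can be found in randomized polynomial time [17], and repetition makes the failure probability exponentially small. Three weight functions with three targets can be handled at once, by treating them as digits in a sufficiently large polynomial base.

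Now let $A^*$ minimize the ratio in Step 2, and let $J^*$ attain $f(A^*)$. Since $A^*+A^*$ is even, we have $c(J^*)\le c(A^*)$. Put $m=|E|$ and $h=\lceil1/\eta\rceil$. We try all sets of at most $h$ edges directly, so assume that $|A^*|>h$.

Take $h$ edges of largest demand in $A^*$. Let $e_0$ be the cheapest of them, and let $B$ consist of the other $h-1$. Then $c(e_0)\le\eta c(A^*)$. Let $c_{\max}$ be the largest edge cost in $A^*\cup J^*$, so that $0<c_{\max}\le c(A^*)$. There are polynomially many possibilities for $(B,e_0,c_{\max})$, and we try them all.

For the correct choice, put $\theta=\eta c_{\max}/m$. Build a multigraph $H$ from the edges of cost at most $c_{\max}$ as follows:

- Each such edge $e$ has a *travel copy* with weights $(0,0,\lceil c(e)/\theta\rceil)$.
- If $e\in R'$, and $e\in B$ or $d(e)\le d(e_0)$, then $e$ also has a *service copy* with weights $(d'(e),\lfloor c(e)/\theta\rfloor,0)$. Here $d'(e)=0$ for $e\in B$, and $d'(e)=\lceil m\,d(e)/d(e_0)\rceil$ otherwise.

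All weights are polynomially bounded, so we can solve the auxiliary problem for every target triple.

Let $A^\circ=A^*\setminus\{e_0\}$, and let $J^\circ$ be the symmetric difference of $J^*$ and $\{e_0\}$. The service copies of $A^\circ$ and the travel copies of $J^\circ$ form an even subgraph of $H$. For its weight triple we find some even subgraph, with service copies $A$ and travel copies $J$. Equality of the three weights gives

$$d(A)\le d(B)+\frac{d(e_0)}m\,d'(A^\circ)\le d(A^\circ)+d(e_0)\le Q,$$

$$c(A)\ge c(A^\circ)-m\theta\ge(1-2\eta)c(A^*),$$

$$c(J)\le c(J^\circ)+m\theta\le c(J^*)+2\eta c(A^*).$$

So $A$ is admissible, and

$$\frac{f(A)}{c(A)}\le1+\frac{c(J^*)+2\eta c(A^*)}{(1-2\eta)c(A^*)}=\frac1{1-2\eta}\cdot\frac{f(A^*)}{c(A^*)}.$$

Among all admissible candidates of positive cost, we return one with the smallest ratio. ■

It remains to turn the output of Algorithm 1 into routes. For each selected set $A_i$, take a set $J_i$ attaining $f(A_i)$. Every component of $A_i+J_i$ that contains an edge of $A_i$ is Eulerian and contains a depot. Its Euler tour serves its part of $A_i$ with load at most $Q$. Serve each edge of $R_0$ by going out and back from a depot at one of its ends.

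The total cost is at most $\sum_if(A_i)+2c(R_0)$. Every route pays for the edges it serves, so $c(R)\le Z_{LP}$, and Lemma 5 applies with $Z=Z_{LP}$. Performing Step 2 exactly shows that $Z^*\le(1+\ln2)Z_{LP}$. For fixed $Q$, the exact step takes polynomial time by enumeration, since admissible sets have at most $Q$ edges. Combining these facts with Lemma 6 and Theorem 2 gives the following result.

**Theorem 3** For the depot-adjacent MCARP with arbitrary costs and demands, the following statements hold:

(a) For every fixed $\epsilon>0$, there is a randomized polynomial time algorithm that always returns a feasible solution and, with high probability, has ratio at most $1+\ln2+\epsilon$. The capacity is part of the input.

(b) For every fixed $Q$, there is a deterministic $(1+\ln2)$-approximation algorithm.

(c) The supremum of $Z^*/Z_{LP}$ is exactly $1+\ln2$.

By Theorem 1, no smaller constant is possible in (a) unless NP $\subseteq$ BPP. No smaller constant works for all $Q$ in (b) unless P = NP.

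## 6 MCARP with Relaxed Capacity

We now allow arbitrary depots and fix $Q$. We show that, unless P = NP, no other family of instances can raise the constant in Theorem 1 while keeping its tolerance of every fixed $Q'$.

Let $r(e)$ be the distance from $D$ to the nearer end of a required edge $e$. A route serving $e$ costs at least $2r(e)$. Averaging over the demand of each optimal route gives the radial bound of Refs. [2, 22]:

$$\frac2Q\sum_{e\in R}d(e)r(e)\le Z^*. \tag{6}$$

In this section, $f(A)$ denotes the minimum cost of a single route serving $A$. It satisfies Formula (4). Since $|A|\le Q$, we can compute it by trying every depot and every order and orientation of $A$.

Let $0<\epsilon\le1$ and $\Lambda=Q/\epsilon$. The first step below is a variant of the constrained spanning forest used for the rural postman problem in Ref. [1].

**Algorithm 2** *Relaxed*$(\epsilon)$

**Step 1:** Form a complete graph on $R\cup\{o\}$. The length between two required edges is the least distance in $G$ between their ends, and the length between $e$ and $o$ is $r(e)$. Compute a minimum spanning tree and root it at $o$. Let $w(e)$ be $c(e)$ plus the length from $e$ to its parent.

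**Step 2:** Run *Greedy*$(w,f,1)$, and create a cheapest route for each selected set.

**Step 3:** Give each required edge its own copies of its two ends. For each $e\in R_0$, take $e$ itself and one edge of demand zero representing a shortest path from $e$ to its parent. If the parent is $o$, this path leads to a nearest depot. These edges form a rooted forest of cost $w(R_0)$. Each root is a depot or an end of an edge served in Step 2.

**Step 4:** While some tree has demand at least $\Lambda$, choose a deepest node whose subtree has demand at least $\Lambda$. A *branch* at this node is an edge to a child together with that child's subtree. Collect branches until their demand first reaches $\Lambda$, and detach them as one piece. Double the piece, and join it to $D$ by two copies of a shortest path from its required edge with the smallest $r(e)$. This gives one route.

**Step 5:** Double each remaining tree. If it is rooted at an end of an edge served in Step 2, insert it into the route serving that edge. Otherwise its root is a depot, and it becomes a separate route.

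**Lemma 7** Algorithm 2 serves all required edges with loads at most $3Q^2/\epsilon$ and total cost at most $(1+\ln2+\epsilon)Z^*$.

**Proof** Step 2 serves $R\setminus R_0$, and Steps 4 and 5 serve $R_0$.

In Step 4, each branch has demand less than $\Lambda+Q\le2\Lambda$. So every detached piece has demand in $[\Lambda,3\Lambda)$. Each tree in Step 5 has demand less than $\Lambda$. A route from Step 2 serves at most $Q$ edges and hence receives at most $2Q$ trees. Its final load is at most $Q+2Q\Lambda$. All these bounds are at most $3Q^2/\epsilon$.

For the cost, take an optimal solution that serves each required edge once. On each route, join every served edge to the preceding one, and join the first to $o$. This gives a spanning tree of length at most $Z^*-c(R)$. Hence $w(R)\le Z^*$. By Lemma 5, the routes of Step 2 and the doubled forest together cost at most $(1+\ln2)Z^*$.

Joining a detached piece $T$ to a depot costs at most $(2/\Lambda)\sum_{e\in T\cap R}d(e)r(e)$. The pieces are edge-disjoint. By Formula (6), these connections cost at most $(Q/\Lambda)Z^*=\epsilon Z^*$ in total. ■

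Since the MCVRP is a special case of the MCARP, we obtain our last result.

**Theorem 4** Fix $Q$ and $0<\epsilon\le1$. For the MCARP and the MCVRP with capacity $Q$ and arbitrary depots, a deterministic polynomial time algorithm finds a solution with loads at most $3Q^2/\epsilon$ and cost at most $(1+\ln2+\epsilon)Z^*$.
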